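# A SHORT PROOF OF THE EINMAHL–MASON STRONG LAW FOR WEIGHTED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Einmahl and Mason found an integral test that covers both the Glivenko–Cantelli theorem and the functional law of the iterated logarithm for the weighted uniform empirical process on $[0,1]^d$. We prove it, under their conditions on the weight, from Lévy's inequality and the law of the iterated logarithm in Euclidean space. The same argument gives their theorem on the truncated process, in every dimension.

*Key words and phrases:* Lévy's inequality, law of the iterated logarithm, symmetrization, weighted empirical process.

## 1. INTRODUCTION AND MAIN RESULTS

Consider independent random vectors $X_1,X_2,\dots$, uniformly distributed on $[0,1]^d$, $d\in\mathbb N$. For $t\in[0,1]^d$ put $[0,t]=\prod_j[0,t_j]$ and $|t|=\prod_j t_j$, and let $F_n(t)$ be the proportion of $X_1,\dots,X_n$ lying in $[0,t]$. For an exponent $\alpha\in[0,1/2]$, a weight function $q$ and $n\ge16$, set

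$$V_n(t)=\Big(\frac{n}{2\log\log n}\Big)^{\alpha}\,\frac{F_n(t)-|t|}{q(|t|)},\qquad t\in[0,1]^d, \tag{1.1}$$

where $0/0=0$. At $\alpha=0$ the strong law for $V_n$ is due to Lai [14] and Wellner [19] in dimension one, and to Mason [17] in general. At $\alpha=1/2$ it is the functional law of the iterated logarithm (LIL) of James [12] and Alexander [1]. Einmahl and Mason [8] joined these results into one theorem for the whole range of $\alpha$. The aim of this note is a short and elementary proof of that theorem.

Let $Q_{1-\alpha}$ consist of the measurable $q:[0,1]\to[0,\infty)$ such that $\inf_{[\eta,1]}q>0$ for all $0<\eta\le 1$ and $q(\sigma)/\sigma^{1-\alpha}$ is non-increasing on some interval $(0,\delta]$. The test integral is

$$A_{d,\alpha}(q)=\int_0^{e^{-e}}\frac{(\log(1/\sigma))^{d-1}}{q(\sigma)^{1/(1-\alpha)}(\log\log(1/\sigma))^{\alpha/(1-\alpha)}}\,d\sigma .$$

Write $B([0,1]^d)$ for the bounded functions on the cube, with supremum norm $\|\cdot\|$, and put

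$$\mathcal F=\Big\{t\mapsto\int_{[0,t]}h\ :\ \int_{[0,1]^d} h=0,\ \int_{[0,1]^d} h^2\le1\Big\},\qquad \mathcal F_q=\{f/q(|\cdot|):f\in\mathcal F\}.$$

**THEOREM 1** (Einmahl and Mason [8]). *Fix $d\in\mathbb N$, $\alpha\in[0,1/2]$ and $q\in Q_{1-\alpha}$. The following hold with probability one.*

(i) *If $A_{d,\alpha}(q)<\infty$ and $\alpha<1/2$, then $\|V_n\|\to0$.*

(ii) *If $A_{d,\alpha}(q)<\infty$ and $\alpha=1/2$, then $\{V_n\}$ is relatively compact in $B([0,1]^d)$ and its limit set is $\mathcal F_q$.*

(iii) *If $A_{d,\alpha}(q)=\infty$, then $\limsup_n\|V_n\|=\infty$.*

With little extra work the proof also covers a truncated process. For $k\in\mathbb N$ define

$$W_n(t)=V_n(t)\,1\{nF_n(t)\ge k\} \tag{1.2}$$

and

$$B_{d,k,\alpha}(q)=\int_0^{e^{-e}}\frac{\sigma^{k-1}(\log(1/\sigma))^{d-1}}{q(\sigma)^{k/(1-\alpha)}(\log\log(1/\sigma))^{k\alpha/(1-\alpha)}}\,d\sigma ,$$

so that $B_{d,1,\alpha}=A_{d,\alpha}$. When $d=1$, (1.2) is truncation at the $k$-th order statistic, and the next statement is Theorem 2 of [8].

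**THEOREM 2.** *Fix $d,k\in\mathbb N$, $\alpha\in[0,1/2]$ and $q\in Q_{1-\alpha}$. Then (i)–(iii) hold almost surely with $W_n$ in place of $V_n$ and $B_{d,k,\alpha}(q)$ in place of $A_{d,\alpha}(q)$.*

Three remarks on the method and its sources precede the proofs, which occupy Section 2.

**Remark 1.** The proof of Theorem 1 in [8] is a reduction to three substantial theorems: the series criterion of Einmahl and Mason [7] for the weights $\sigma^{1-\alpha}$, the weighted LIL of Einmahl [5], and the unweighted functional LIL of Finkelstein [9] and Wichura [21]. For the truncated process, [8] also uses Einmahl, Haeusler and Mason [6] and Kiefer [13]. Another route to weighted laws of the iterated logarithm goes through the LIL in Banach spaces; see Goodman, Kuelbs and Zinn [10] and, for the general theory, Ledoux and Talagrand [15]. None of these theorems is assumed below. Even the unweighted functional LIL is derived.

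**Remark 2.** The saving comes from applying the Borel–Cantelli lemma over boxes instead of over sample sizes. Lemma 2 (with $k=1$) controls the process inside a box $R$ for all $n$ at once, outside an event of probability $O(u)$. The box stays empty while $n|R|\le u$. From then on its discrepancy is at most a constant times $(n|R|/u)^{1/2}$, plus an iterated logarithm term. The weight dictates a value of $u$ for each dyadic box, and $A_{d,\alpha}(q)<\infty$ says exactly that these values are summable. One computation then serves for all $\alpha$, $d$ and $k$.

**Remark 3.** The separate devices are known. Symmetrization for weighted empirical distribution functions on the line appears in Marcus and Zinn [16]. Applying a maximal inequality one coordinate at a time is familiar from multiparameter processes; see Wichura [20] and Paranjape and Park [18]. The exponential bound in Lemma 1 is of the type of Bennett [2]. Summing over geometric blocks to get a bound for all $n$ goes back at least to Darling and Robbins [4]. The closest relatives of Lemma 2 known to us are the one-dimensional confidence bands of Howard and Ramdas [11]; see also Cai, Hu and Ramdas [3]. The grid argument in Proposition 2 follows the plan of [9]. Part (iii) uses the jump of $F_n$ at $X_n$, as [8] does, in the form of the usual proof that a strong law requires a moment. Our contribution is the form of Lemma 2 and the use of it described in Remark 2.

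## 2. PROOFS

Besides textbook probability we need two facts.

**FACT 1** (Lévy's inequality; see [15, Chapter 2]). *Let $a_1,\dots,a_n$ be vectors in a normed space and $\xi_1,\dots,\xi_n$ independent symmetric signs. For $x\ge0$,*

$$P\Big(\max_{\nu\le n}\Big\|\sum_{i\le\nu}\xi_ia_i\Big\|>x\Big)\le2P\Big(\Big\|\sum_{i\le n}\xi_ia_i\Big\|>x\Big).$$

**FACT 2** (the LIL in $\mathbb R^p$; see [9]). *Let $Z_1,Z_2,\dots$ be i.i.d. in $\mathbb R^p$ with mean zero and identity covariance matrix. Almost surely $(2n\log\log n)^{-1/2}\sum_{i\le n}Z_i$ is bounded and its limit set is the closed unit ball.*

Put $\ell(x)=\log\log(x\vee e^e)\ge1$. The letter $C$ denotes constants that depend only on $d$ and $k$. For a Borel set $R\subset[0,1]^d$ with Lebesgue measure $|R|$, let

$$N_n(R)=\sum_{i\le n}1_R(X_i),\qquad S_n(R)=N_n(R)-n|R|,\qquad D_n(R)=\max_{\nu\le n}\,\sup_t|S_\nu(R\cap[0,t])|,$$

with $D_0(R)=0$. The supremum may be taken over rational $t$, so it is measurable. We write $N_n(t)$ and $S_n(t)$ when $R=[0,t]$. Almost surely all our processes vanish on $\{|t|=0\}$, and we ignore that set.

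**LEMMA 1.** *If $\lambda>0$, $\lambda\ge n|R|$, $x\ge1$ and $k\in\mathbb N$, then*

$$P\big(D_n(R)>(2k+4)x\big)\le2^{d+2}\big(e^{-x^2/\lambda}+\lambda e^{-x}\big)^k .$$

**PROOF.** Let $a_i(t)=1_{R\cap[0,t]}(X_i)$, and let $a_i'$ be the same functions for an independent copy of the sample. Take independent symmetric signs $\xi_i$, independent of both samples. Put $M=\max_{\nu\le n}\|\sum_{i\le\nu}\xi_ia_i\|$ and define $M'$ likewise from the $a_i'$. For $\theta>0$, Jensen's inequality, the symmetry of $a_i-a_i'$ and convexity give

$$Ee^{\theta D_n(R)/2}\le E\exp\Big(\frac\theta2\max_{\nu\le n}\Big\|\sum_{i\le\nu}\xi_i(a_i-a_i')\Big\|\Big)\le Ee^{\theta(M+M')/2}\le Ee^{\theta M}.$$

Condition on the sample. For $0\le j\le d$ let $\|\cdot\|_j$ be the supremum norm over the face $t_{j+1}=\dots=t_d=1$. Put $M_j=\|\sum_{i\le n}\xi_ia_i\|_j$ and $M_{d+1}=M$. Then $M_{j+1}$ is at most the largest $\|\cdot\|_j$-norm of a partial sum of the $\xi_ia_i$, taken in a suitable order. For $j<d$, list the $X_i$ by increasing $(j+1)$-th coordinate. For $j=d$, keep the original order. By Fact 1, each passage from $M_j$ to $M_{j+1}$ therefore at most doubles the tail probabilities. Since $M_0=|\sum_{i\le n}\xi_i1_R(X_i)|$, integration yields

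$$Ee^{\theta D_n(R)/2}\le2^{d+1}Ee^{\theta M_0}\le2^{d+2}\big(1+|R|(\cosh\theta-1)\big)^n\le2^{d+2}e^{\lambda(\cosh\theta-1)}. \tag{2.1}$$

If $x\le\lambda$, take $\theta=x/\lambda\le1$. Then $\lambda(\cosh\theta-1)\le\lambda\theta^2=\theta x$ and $e^{-\theta x}=e^{-x^2/\lambda}$.

If $x>\lambda$, take $\theta=\log(ex/\lambda)>1$. Then $\lambda(\cosh\theta-1)\le\lambda e^\theta/2\le2\theta x$ and $e^{-\theta x}=(\lambda/x)^xe^{-x}\le\lambda e^{-x}$.

In both cases (2.1) and Markov's inequality bound the probability by $2^{d+2}e^{-k\theta x}$. ∎

**LEMMA 2.** *Let $|R|>0$, $0<u\le1$, $k\in\mathbb N$ and $\alpha\in[0,1/2]$, and put $y_n=n|R|/u$. Outside an event of probability at most $Cu^k$ we have, for all $n$,*

$$N_n(R)<k\qquad\text{if }y_n\le1, \tag{2.2}$$

$$D_n(R)\le C\,y_n^{1-\alpha}\big(1+u\,\ell(y_n)\big)^{\alpha}\qquad\text{if }y_n>1. \tag{2.3}$$

**PROOF.** Let $n_j=\lfloor2^ju/|R|\rfloor$. The probability that (2.2) fails is at most $\binom{n_0}{k}|R|^k\le u^k$.

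For $j\ge1$ put $w_j=1+2u\log j$ and $x_j=(2^jw_j)^{1/2}$. Apply Lemma 1 with $\lambda=2^ju$. Since $x_j^2/\lambda=1/u+2\log j$ and $e^{-1/u}\le u$,

$$P\big(D_{n_j}(R)>(2k+4)x_j\big)\le2^{d+2}u^k\big(j^{-2}+2^j\exp(-2^{j/2})\big)^k .$$

These bounds sum to at most $Cu^k$. Suppose that none of the events occurs and that $2^{j-1}<y_n\le2^j$. Then $n\le n_j$, so $D_n(R)\le(2k+4)x_j$. As $w_j\le2^j$ and $\alpha\le1/2$, we have $x_j\le2^{j(1-\alpha)}w_j^\alpha$. Now (2.3) follows from $2^j<2y_n$ and $\log j\le2\ell(y_n)$. ∎

Take $\alpha=1/2$ and $k=1$ in (2.3), and let first $n\to\infty$ and then $u\downarrow0$. This gives

$$\limsup_{n\to\infty}\frac{D_n(R)}{(n\ell(n))^{1/2}}\le C|R|^{1/2}\qquad\text{a.s.} \tag{2.4}$$

It is convenient to express the weight $q\in Q_{1-\alpha}$ through

$$\psi(\sigma)=\sigma\,\big(q(\sigma)\,\ell(1/\sigma)^\alpha\big)^{-1/(1-\alpha)},\qquad0<\sigma\le1 .$$

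This function is positive, non-decreasing near $0$, and bounded. Definition (1.1) becomes

$$V_n(t)=S_n(t)\Big(\frac{\psi(|t|)}{n|t|}\Big)^{1-\alpha}\Big(\frac{\ell(1/|t|)}{2\ell(n)}\Big)^{\alpha}. \tag{2.5}$$

The integrand of $B_{d,k,\alpha}(q)$ is $\psi(\sigma)^k(\log(1/\sigma))^{d-1}/\sigma$. Splitting the integral at the points $2^{-m}$ and using the monotonicity of $\psi$, we get

$$B_{d,k,\alpha}(q)<\infty\iff\sum_m m^{d-1}\psi(2^{-m})^k<\infty. \tag{2.6}$$

A *corner of level $m$* is a point $s=(2^{-m_1},\dots,2^{-m_d})$ with integers $m_j\ge0$ summing to $m$. There are $\binom{m+d-1}{d-1}\asymp m^{d-1}$ such points. As $s$ runs over the corners of all levels, the cells $\Gamma_s=\prod_j(s_j/2,s_j]$ partition $(0,1]^d$.

**PROOF OF THEOREM 1.** Parts (i) and (ii) rest on two propositions. The first deals with small $|t|$ and is stated so as to serve for Theorem 2 as well.

**PROPOSITION 1.** *Let $d,k\in\mathbb N$, $\alpha\in[0,1/2]$, $q\in Q_{1-\alpha}$ and $B_{d,k,\alpha}(q)<\infty$. Then*

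$$\lim_{\eta\downarrow0}\ \sup_{n\ge16}\ \sup_{|t|\le\eta}|W_n(t)|=0\qquad\text{a.s.}$$

*If $k=1$, the same is true of $V_n$.*

**PROOF.** Fix $\varepsilon>0$ and put

$$u_m=\psi(2^{-m})/\varepsilon+2^{-m/2}.$$

This sequence is eventually non-increasing, and $\sum m^{d-1}u_m^k<\infty$ by (2.6). Hence $u_m=O(m^{-1/k})$, and so $u_m\ell(2^{m+d})\le1$ for large $m$.

For each corner $s$ of large level $m$, apply Lemma 2 with $R=[0,s]$ and $u=u_m$. The exceptional probabilities are summable over $s$. Thus, almost surely, (2.2) and (2.3) hold for all corners of sufficiently large level.

Let $t\in\Gamma_s$, where $s$ has level $m$, so that $2^{-m-d}<|t|\le2^{-m}$. If $|t|$ is small enough, then (2.2) and (2.3) hold for $[0,s]$, and

$$\psi(|t|)\le\varepsilon u_m,\qquad u_m\ell(1/|t|)\le1. \tag{2.7}$$

Let $n\ge16$ be arbitrary and recall that $y_n=n2^{-m}/u_m$.

Suppose $y_n>1$. From $u_m\ge2^{-m/2}$ we get $y_n\le n$ and $n>2^{m/2}$. The latter gives $\ell(1/|t|)\le\ell(2^dn^2)\le C\ell(n)$. Also $y_n\psi(|t|)/(n|t|)\le2^d\varepsilon$. By (2.3), (2.5) and (2.7),

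$$|W_n(t)|\le|V_n(t)|\le C\varepsilon^{1-\alpha}\Big(\frac{\ell(1/|t|)}{\ell(n)}+u_m\ell(1/|t|)\Big)^\alpha\le C\varepsilon^{1-\alpha}.$$

Suppose $y_n\le1$. Then $N_n(t)<k$ by (2.2), so $W_n(t)=0$. If $k=1$, then $|S_n(t)|=n|t|\le u_m\le1$, and (2.5) and (2.7) give

$$|V_n(t)|\le\psi(|t|)^{1-\alpha}\big(u_m\ell(1/|t|)\big)^\alpha\le\varepsilon^{1-\alpha}.$$

Since $\varepsilon$ may run through a sequence tending to $0$, the proposition follows. ∎

The second proposition is the unweighted law of [9] and [21]. Put $U_n(t)=S_n(t)/(2n\ell(n))^{1/2}$.

**PROPOSITION 2.** *Almost surely $\{U_n\}$ is relatively compact in $B([0,1]^d)$ with limit set $\mathcal F$.*

**PROOF.** Fix an integer $r\ge2$, and let $\pi$ round each coordinate down to a multiple of $1/r$. Rounding one coordinate of $t$ removes from $[0,t]$ either nothing or its intersection with one of the $dr$ slabs $\{x:(i-1)/r<x_j\le i/r\}$. Each slab has measure $1/r$. So (2.4) and the Cauchy–Schwarz inequality give, respectively,

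$$\limsup_n\|U_n-U_n\circ\pi\|\le Cr^{-1/2}\ \text{ a.s.},\qquad\sup_{f\in\mathcal F}\|f-f\circ\pi\|\le dr^{-1/2}. \tag{2.8}$$

Let $H\subset L^2([0,1]^d)$ be the span of the functions $g_t=1_{[0,t]}-|t|$, with $t$ in the finite grid $\pi([0,1]^d)$. Choose an orthonormal basis $e_1,\dots,e_p$ of $H$ and apply Fact 2 to $Z_i=(e_1(X_i),\dots,e_p(X_i))$. It shows that almost surely the restrictions of $U_n$ to the grid are bounded, with limit points exactly the maps $t\mapsto\int hg_t$ for $h$ in the unit ball of $H$.

These maps are precisely the restrictions of the members of $\mathcal F$. Indeed, $\int hg_t=\int_{[0,t]}h$ whenever $\int h=0$, all elements of $H$ have integral zero, and projecting $h$ onto $H$ does not change $\int hg_t$ on the grid.

In view of (2.8), letting $r\to\infty$ shows that almost surely $\operatorname{dist}(U_n,\mathcal F)\to0$ and $\liminf_n\|U_n-f\|=0$ for every $f\in\mathcal F$. Finally, $\mathcal F$ is compact, by the Arzelà–Ascoli theorem and the weak compactness of the unit ball of $L^2$. ∎

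We now prove (i). By (2.4) with $R=[0,1]^d$ we have $\|S_n\|=o(n^{1-\alpha})$ a.s. Thus $V_n\to0$ uniformly on each set $\{|t|\ge\eta\}$, where $1/q(|t|)$ is bounded. Proposition 1 with $k=1$ then gives $\|V_n\|\to0$.

For (ii), note that $V_n=U_n/q(|\cdot|)$, and fix an outcome for which both propositions hold. Suppose $U_n\to f$ along a subsequence. Along it, $V_n\to f/q(|\cdot|)$ uniformly on each set $\{|t|\ge\eta\}$. By Proposition 1 all the $V_n$, and hence this pointwise limit, are uniformly small on $\{|t|\le\eta\}$ when $\eta$ is small. So the convergence holds in $B([0,1]^d)$. By Proposition 2, every subsequence has a further subsequence of this kind with $f\in\mathcal F$, and every $f\in\mathcal F$ occurs. This proves (ii).

For (iii), fix an integer $K\ge2\sup\psi$. For $n\ge16$,

$$N_n(t)\ge1\ \text{ and }\ Kn|t|\le\psi(|t|)\quad\Longrightarrow\quad V_n(t)\ge K^{1-\alpha}/4. \tag{2.9}$$

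Indeed, the hypotheses give $n|t|\le1/2$, hence $S_n(t)\ge1/2$ and $\ell(1/|t|)\ge\ell(n)$, and (2.5) applies.

Since $-\log|X_1|$ is a sum of $d$ independent standard exponential variables, $|X_1|$ has density $(\log(1/\sigma))^{d-1}/(d-1)!$. Thus $A_{d,\alpha}(q)=\infty$ implies $E[\psi(|X_1|)/|X_1|]=\infty$, and therefore

$$\sum_nP\big(\psi(|X_n|)/|X_n|\ge Kn\big)=\infty .$$

By the second Borel–Cantelli lemma, almost surely (2.9) applies with $t=X_n$ for infinitely many $n$. As $K$ is arbitrarily large, (iii) follows. ∎

**PROOF OF THEOREM 2.** If $|t|\ge\eta$, then $N_n(t)\ge N_n([0,\eta]^d)$, which tends to infinity a.s. So $W_n=V_n$ on $\{|t|\ge\eta\}$ for all large $n$. The proofs of (i) and (ii) therefore apply to $W_n$, using Proposition 1 with the given $k$.

Suppose that $B_{d,k,\alpha}(q)=\infty$, and fix $K$ as in (2.9). Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit rate Poisson process independent of the sample. The points $(X_i,\tau_i)$ form a Poisson process on $[0,1]^d\times(0,\infty)$ with Lebesgue intensity. Put $T_m=2^m\psi(2^{-m})/(2K)$. Call a corner $s$ of level $m$ *occupied* if $\Gamma_s\times(0,T_m]$ contains at least $k$ of these points.

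These sets are disjoint, so their counts are independent Poisson variables, with means $\mu_m=2^{-d}\psi(2^{-m})/(2K)\le1$. A corner of level $m$ is thus occupied with probability at least $\mu_m^k/(e\,k!)$. By (2.6) and the second Borel–Cantelli lemma, almost surely infinitely many corners are occupied.

For an occupied corner $s$ of level $m$ let $n=n(s)=\#\{i:\tau_i\le T_m\}$. Then $N_n(s)\ge N_n(\Gamma_s)\ge k$. Because the cells are disjoint, at most $\nu$ occupied corners have $n(s)\le\nu$, for each $\nu$. Hence $n(s)\to\infty$ along the occupied corners. Since $\tau_n/n\to1$ a.s., all but finitely many of them satisfy $n\le2\tau_n\le2T_m$, that is, $Kn|s|\le\psi(|s|)$. By (2.9),

$$\|W_n\|\ge W_n(s)=V_n(s)\ge K^{1-\alpha}/4$$

for infinitely many $n$. Since $K$ is arbitrarily large, $\limsup_n\|W_n\|=\infty$ a.s. ∎
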